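\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\T{\mathcal{T}}
\def\eps{\varepsilon}
\def\ii{\mathrm{i}}

\title{Limits of a better compressed sensing:\\ partial $\ell_1$ optimization over all matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partial $\ell_1$ optimization recovers a $k$-sparse vector in $\R^n$ with the help of feedback that locates all but $s$ of its nonzero entries. Stojnic determined its threshold for Gaussian matrices and random feedback, and singled out bias in the feedback as the main obstacle to using it. We ask how far another matrix can lower this threshold. Let the support and signs be random, let $n\ge 2k$ and $\sqrt k\le s=o(k)$, and let an adversary choose a slowly vanishing fraction of the missed locations. We prove that the least number of equations, over all real matrices, is
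\[
k+(2+o(1))\,s\log(k/s).
\]
The lower bound also holds for unbiased feedback, including Stojnic's hidden feedback, if the failure probability must be exponentially small in $s$. Under this requirement, and at fixed $k/n$, both of his curves have the optimal leading term in $m-k$ as the known fraction of the support tends to one. The lower bound makes no incoherence or noise stability assumption.
\end{abstract}

\noindent{\bf Index Terms: Compressed sensing; $\ell_1$ optimization; partially known support; lower bounds.}

\section{Introduction}

Let $A$ be a real $m\times n$ matrix and let $\tilde x\in\R^n$ have $k$ nonzero entries. We wish to find $\tilde x$ from
\begin{equation}
y=A\tilde x .
\end{equation}
Suppose that we are also given feedback: a set $\Gamma$ of $p$ locations that contains a fraction $\eta$ of the support. A natural way to use it \cite{VL} is to remove these locations from the $\ell_1$ objective:
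\begin{equation}\label{eq:lp}
\min\ \sum_{i\notin\Gamma}|x_i|\qquad\mbox{subject to}\quad Ax=y .
\end{equation}
Write $S$ for the part of the support outside $\Gamma$, and $s=|S|=(1-\eta)k$. Stojnic \cite{Sto13} studied two cases. In \emph{partial} $\ell_1$, the set $\Gamma$ lies inside the support and $p=k-s$. In \emph{hidden partial} $\ell_1$, it also contains $s$ false locations and $p=k$. Let $A$ have i.i.d.\ Gaussian entries independent of $(\tilde x,\Gamma)$, and let all dimensions grow proportionally. His two thresholds can then be written together, with an auxiliary variable $t$.

\medskip\noindent\underline{\bf Gaussian characterization \cite{Sto13}:}
\[
\boxed{(n-p-s)\sqrt{2/\pi}\,e^{-t^2/2}=t\,(m-p),\qquad n-m=(n-p-s)\,\mathrm{erf}(t/\sqrt2).}
\]
As $(n-p)/s\to\infty$ this becomes, as in \cite{DT},
\begin{equation}\label{eq:gauss}
m=p+(2+o(1))\,s\log\frac{n-p}{s}.
\end{equation}

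Much is known about (\ref{eq:lp}) and its weighted versions for particular classes of matrices; see \cite{KXAH,FMSY,MS,Sto16}. The Gaussian threshold of standard $\ell_1$ is also known to persist for many matrices with independent entries \cite{BLM}, and under an $\ell_4$ condition on the row space projection \cite{Proj}. Such results do not limit what a designed matrix can do.

The familiar logarithmic lower bounds for all matrices are of two kinds. Packing arguments \cite{LN,FPRU} assume recovery on \emph{every} support. Mansour and Saab \cite{MS} observed that under this assumption (\ref{eq:lp}) needs on the order of $s\log(n/s)$ equations. Communication arguments \cite{DIPW} assume stable recovery of approximately sparse vectors. Neither gives the constant in (\ref{eq:gauss}), and neither applies to exact recovery on a typical support, which is the subject of \cite{Sto13}. The distinction matters. Barvinok, Lee and Novik \cite{BLN} built centrally symmetric polytopes of dimension $k^{1+o(1)}$, with arbitrarily many vertices, in which most sets of $k$ vertices span faces.

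We obtain a sharp lower bound for typical supports. Its starting point is the remark in \cite[Section 4]{Sto13} that feedback produced by an algorithm is rarely a random part of the support. We draw $\Gamma$, $S$ and the signs at random. In partial $\ell_1$ we then let an adversary exchange up to $b$ known locations for missed ones. Thus $b=0$ is unbiased feedback and $b=s$ is arbitrary correct feedback. For $n\ge2k$ and $\sqrt k\le s=o(k)$ we prove the following.
\begin{enumerate}
\item If $b\ge s\,(s/k)^{o(1)}$, every matrix that succeeds with probability bounded away from zero has $m\ge k+(2-o(1))s\log(k/s)$ (Theorem \ref{thm:lower}).
\item The same bound holds for unbiased feedback, partial or hidden, if the failure probability is at most $e^{-cs}$ for a fixed $c>0$ (Corollary \ref{cor:unb}).
\item If $b=o(s)$, some matrix with $m\le k+(2+o(1))s\log(k/s)$ succeeds with probability $1-o(1)$, however large $n$ is (Theorem \ref{thm:upper}).
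\end{enumerate}
So, for slightly biased feedback, the logarithm in (\ref{eq:gauss}) splits in two. The part $\log(n/k)$ can be removed by design. The part $\log(k/s)$ cannot, and its constant cannot be lowered. Our lower bound does not cover unbiased feedback with a failure probability that merely tends to zero.

Section \ref{sec:lower} proves the lower bounds, which are our main results. Section \ref{sec:upper} gives the matching construction. Sections \ref{sec:disc} and \ref{sec:conc} discuss the consequences for \cite{Sto13}. Logarithms are natural.

\section{Arbitrary matrices}\label{sec:lower}

Let $W=\ker A$. An \emph{instance} consists of disjoint sets $\Gamma,S\subset\{1,\dots,n\}$ of sizes $p,s$ and signs $\xi_i$ for $i\in\Omega:=\Gamma\cup S$. A \emph{random instance} is uniform among all of these. Let $\tilde x$ be supported in $\Omega$ and have signs $\xi_i$ on $S$. The objective of (\ref{eq:lp}) is polyhedral, so $\tilde x$ is the unique solution exactly when all its directional derivatives along $W$ are positive, that is,
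\begin{equation}\label{eq:nsp}
\Big|\sum_{i\in S}\xi_iw_i\Big|<\|w_{\Omega^c}\|_1\qquad\mbox{for all } w\in W\setminus\{0\}.
\end{equation}
For an integer $0\le b\le s$, we say that $A$ \emph{tolerates bias $b$} on the instance if (\ref{eq:nsp}) holds with $S$ replaced by any $S'\subset\Omega$ such that $|S'|=s$ and $|S'\setminus S|\le b$. For partial $\ell_1$ this is success against the adversary described above. For both programs, tolerating bias $0$ is ordinary success.

The matrix in this section is deterministic. By averaging, the bounds also apply to any random matrix that has the stated success probability for each fixed instance.

\subsection{Performance analysis of (\ref{eq:lp})}\label{sec:anal}

Fix $0<\eps<1$, let $1\le b\le s$, and set
\begin{equation}\label{eq:Q}
Q=\min\Big\{\frac{pb}{s^2},\ \frac{b^2}{s},\ \frac{n-p}{s}\Big\},\qquad L=\log Q .
\end{equation}
Then $s\ge Q$ and $p\ge Qs$. Throughout this subsection $Q$ is large, and $o(\cdot)$ refers to $Q\to\infty$, uniformly in everything except $\eps$. We assume
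\begin{equation}\label{eq:few}
m<p+(2-\eps)sL
\end{equation}
and show that $A$ tolerates bias $b$ with probability $o(1)$.

There are two steps. First, once the known columns are projected out, tolerance of bias forces most remaining columns to be strongly correlated with only a few others. Second, under this condition a random signed sum of $s$ columns has a representation of $\ell_1$ norm less than $s$.

\subsubsection*{Bias limits correlations}

Call a set $K$ \emph{controlled} if
\begin{equation}\label{eq:ctrl}
\|w_I\|_1\le4\|w_{K^c}\|_1\qquad\mbox{for all $w\in W$ and all $I\subset K$ with $|I|\le b$}.
\end{equation}
Subsets of a controlled set are controlled. The columns indexed by a controlled set are linearly independent.

\begin{lemma}\label{lem:ctrl}
If $A$ tolerates bias $b$ on an instance, then $\Gamma$ is controlled.
\end{lemma}
\begin{proof}
Let $w\in W$, $v_i=\xi_iw_i$ and $a=\|w_{\Omega^c}\|_1$. Take $I\subset\Gamma$ with $|I|\le b$. Apply (\ref{eq:nsp}) to $(S\setminus J)\cup I$ and average over all $J\subset S$ with $|J|=|I|$. This gives
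\[
\Big|(1-|I|/s)\sum_{i\in S}v_i+\sum_{i\in I}v_i\Big|\le a .
\]
Since $|\sum_Sv_i|\le a$, we get $|\sum_Iv_i|\le2a$. Use this separately for the positive and the negative $v_i$ in $I$, and note that $a\le\|w_{\Gamma^c}\|_1$.
\end{proof}

For a set $H$, let $P^H$ be the orthogonal projection onto the space of vectors in the row space of $A$ that vanish on $H$. The orthogonal complement of this space in $\R^{H^c}$ is $\{w_{H^c}:w\in W\}$. Hence $u-P^Hu$ extends to a vector of $W$ for every $u\in\R^{H^c}$. If $H$ is controlled, then $\mathrm{tr}\,P^H\le m-|H|$.

Given $H$, put
\[
N=n-|H|,\qquad q=s/N,\qquad \Delta=\frac{L^{20}}{qQ}.
\]
An index $j\notin H$ is \emph{light} if $P^H_{jj}\le L^3q$. Two distinct light indices $i,j$ are \emph{linked} if $|P^H_{ij}|>q/L^2$. An index is \emph{crowded} if it is linked to more than $\Delta$ others. All three notions depend on $H$.

The next lemma converts correlations between columns into large entries of kernel vectors on the known set, where (\ref{eq:ctrl}) bounds them.

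\begin{lemma}\label{lem:crowd}
If $K$ is controlled, at most $p/L^3$ indices $i\in K$ are crowded for $K\setminus\{i\}$.
\end{lemma}
\begin{proof}
Here $N=n-|K|+1$. For $j\notin K$, let $w^j\in W$ be the extension of $e_j-P^Ke_j$. Fix $i\in K$, and let $H=K\setminus\{i\}$ and $z=P^He_i$. Then $z\perp W$, $z_H=0$ and $P^Kz=P^Ke_i=0$. Therefore
\[
0=\langle z,w^j\rangle=P^H_{ii}\,w^j_i+P^H_{ij}.
\]
If $i$ and $j$ are linked for $H$, it follows that
\begin{equation}\label{eq:edge}
|w^j_i|>L^{-5},\qquad\mbox{and also}\qquad P^K_{jj}\le P^H_{jj}\le L^3q .
\end{equation}
In this case say that $j$ covers $i$.

Suppose that more than $p/L^3$ indices are crowded, and note that $p/L^3\ge2b$. As long as fewer than $b$ of them are covered, at least $p/(2L^3)$ remain. By double counting, some $j$ covers at least
\[
\frac{p\Delta}{2L^3N}=\frac{pL^{17}}{2Qs}\ge\frac{sL^{17}}{2b}
\]
of the remaining ones. Choosing greedily, we find a set $J\subset K^c$ that covers a set $I\subset K$ of size $b$, with
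\[
|J|\le\frac{2b^2}{sL^{17}}+1\le\frac{3b^2}{sL^{17}}.
\]
The last step uses $b^2/s\ge Q$.

Let $w=\sum_{j\in J}\zeta_jw^j$ with independent uniform signs $\zeta_j$. Then $\E|w_i|\ge\max_{j\in J}|w^j_i|$. Also $w_{K^c}=\zeta-P^K\zeta$ and $\E\|P^K\zeta\|_2^2=\sum_{j\in J}P^K_{jj}$. Now (\ref{eq:ctrl}) and (\ref{eq:edge}) give
\[
bL^{-5}\le4\,\E\|w_{K^c}\|_1\le4\big(|J|+\sqrt{N|J|L^3q}\big)\le4b\big(3L^{-17}+\sqrt3L^{-7}\big),
\]
which is false for large $L$.
\end{proof}

We now transfer this to a typical projection. Let $\pi_r$ be the probability that a uniform $r$-set is controlled. It is nonincreasing in $r$. Hence there is $p'$ with $p-\lceil L^3\rceil\le p'<p$ and $\pi_{p'}-\pi_{p'+1}\le L^{-3}$.

Let $H$ be a uniform $p'$-subset of $\Gamma$, and let $i$ be uniform outside $H$. Then $H\cup\{i\}$ is a uniform $(p'+1)$-set and $i$ is a uniform element of it. Splitting according to whether this set is controlled, Lemma \ref{lem:crowd} gives
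\[
\Pr(H\mbox{ is controlled and $i$ is crowded for }H)\le L^{-3}+\frac{p/L^3}{p'+1}\le3L^{-3}.
\]
Call $H$ \emph{regular} if it is controlled and at most $N/L^2$ indices are crowded for it. By Markov's inequality,
\begin{equation}\label{eq:reg}
\Pr(H\mbox{ is controlled but not regular})\le3/L .
\end{equation}

\subsubsection*{An average of Riesz products}

We will build the representation from Riesz products, the classical tool for realizing prescribed linear Fourier coefficients with small $L^1$ norm \cite{Rud}. An ordinary product with parameter $t$ has second moment about $e^{t^2}$, which would give only the constant $1$ in the final bound. Averaging over a complex parameter lowers this to nearly $e^{t^2/2}$.

Let $\gamma=\sqrt{1-\eps/8}$ and $t=\sqrt{(2-\eps/4)L}$. Let $z=t+\ii\gamma g$ with $g$ standard normal. The moments $\mu_r=\E z^r$ equal $\gamma^r\mathrm{He}_r(t/\gamma)$, where $\mathrm{He}_r$ is the monic Hermite polynomial for the standard normal law. In particular $\mu_1=t$. Mehler's formula gives, for $0\le\rho\le1$,
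\[
M(\rho):=\sum_{r\ge0}\frac{\mu_r^2\rho^r}{r!}=\frac{1}{\sqrt{1-\rho^2\gamma^4}}\exp\Big(\frac{\rho t^2}{1+\rho\gamma^2}\Big).
\]
Consequently there is $c_1=c_1(\eps)>0$ such that
\begin{equation}\label{eq:M}
M(1/L)=O(1),\qquad M(1)=O(Q^{1-c_1}).
\end{equation}

The averaging costs almost nothing in $L^1$. Let $\chi_i$ be independent variables, equal to $1$ and to $-1$ with probability $q/2$ each, and to $0$ otherwise.

\begin{lemma}\label{lem:riesz}
Let finitely many real numbers $a_i$ satisfy $q\sum_ia_i^2\le1$ and $q\sum_{i:|a_i|>L^{-2}}|a_i|\le1/L$. Then
\[
R(\chi)=\E_g\prod_i(1+za_i\chi_i)
\]
is real and $\E|R(\chi)|\le1+o(1)$.
\end{lemma}
\begin{proof}
The symmetry $g\to-g$ shows that $R$ is real. Suppose first that all $|a_i|\le L^{-2}$. Put $u_i=a_i\chi_i$, so that $|tu_i|=o(1)$. The product $\prod_i(1+tu_i)$ is then a probability density. Write $\tilde\E$ and $\tilde\Pr$ for the law it defines.

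Under this law the variables $v_i=u_i/(1+tu_i)$ are independent, centered, and bounded by $2L^{-2}$. The sum $V=\sum_iv_i^2$ has mean at most $1+o(1)$ and variance $O(L^{-4})$. Thus $\tilde\Pr(V>1/\gamma)=o(1)$. Since $1+zu_i=(1+tu_i)(1+\ii\gamma gv_i)$, we have
\[
\E|R|=\tilde\E|Y|,\qquad Y=\E_gZ_g,\qquad Z_g=\prod_i(1+\ii\gamma gv_i).
\]
Here $\tilde\E Y=1$, so it suffices to show that the negative part of $Y$ has mean $o(1)$.

For each $g$ we have $\tilde\E|Z_g|^2\le\exp(\gamma^2g^2\tilde\E V)\le e^{\gamma g^2}$. Since $\E_ge^{\gamma g^2/2}<\infty$, the Cauchy--Schwarz inequality shows that the event $V>1/\gamma$ contributes $o(1)$ to $\tilde\E|Y|$.

On the event $V\le1/\gamma$ we compare $Z_g$, as in \cite{McL}, with
\[
Z'_g=\exp\Big(\ii\gamma g\sum_iv_i+\gamma^2g^2V/2\Big).
\]
Both have modulus at most $e^{\gamma g^2/2}$. For $|g|\le\sqrt L$, expanding the logarithm gives $Z_g/Z'_g=\exp(O(|g|^3L^{-2}))=1+o(1)$. Hence $Y=\E_gZ_g'+o(1)$ uniformly on this event. Because $\gamma^2V<1$, the number $\E_gZ'_g$ is the Fourier transform of a Gaussian function and is positive. This proves the special case.

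In general, split the product into the factor $\Theta_g$ with $|a_i|\le L^{-2}$ and the remaining factor $\Theta'_g$. For fixed $g$ they are independent. We have shown that $\E|\Theta_g|=\tilde\E|Z_g|\le e^{\gamma g^2/2}$, and expanding the other product gives $\E|\Theta_g'-1|\le e^{|z|/L}-1$. So dropping $\Theta'_g$ changes $R$ in $L^1$ by at most
\[
\E_g\big[e^{\gamma g^2/2}(e^{(t+|g|)/L}-1)\big]=o(1).\qedhere
\]
\end{proof}

\subsubsection*{A cheaper representation}

Fix a regular $H$ of size $p'$, and write $P=P^H$ and $d=\mathrm{tr}\,P$. By (\ref{eq:few}) and $s\ge Q$,
\[
d\le m-p'\le(2-\eps/2)sL .
\]
Also $q\le1/Q$, so $q(\Delta+1)\le2L^{20}/Q$. Define a seminorm on $\R^{H^c}$ by
\[
\nu(u)=\min_{w\in W}\|u-w_{H^c}\|_1 .
\]
It satisfies
\begin{equation}\label{eq:nu}
\nu(u)\le\|u\|_1,\qquad\nu(u)=\nu(Pu)\le\sqrt N\|Pu\|_2 .
\end{equation}
Let $\xi_S$ equal $\xi$ on $S$ and $0$ elsewhere. If (\ref{eq:nsp}) holds, then $\nu(\xi_S)=s$, because
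\[
\|\xi_S-w_{H^c}\|_1\ge s-\sum_{i\in S}\xi_iw_i+\|w_{\Omega^c}\|_1\ge s\qquad(w\in W).
\]

\begin{lemma}\label{lem:cheap}
If $H$ is regular, then $\Pr(\nu(\xi_S)=s\mid H)=o(1)$.
\end{lemma}
\begin{proof}
Let $\T$ be the set of light indices that are not crowded. At most $d/(L^3q)\le2N/L^2$ indices of $H^c$ are not light, so $|H^c\setminus\T|\le3N/L^2$. Take $\chi\in\R^{H^c}$ as above, and let $h=P\chi_\T$. Put
\[
\sigma_j=\sqrt{qP_{jj}},\qquad\omega_j=\sigma_j+q,\qquad a_{ji}=P_{ji}/\omega_j .
\]
Then $\E h_j^2\le\sigma_j^2$, $\sum_j\sigma_j^2=qd$ and $q\sum_ia_{ji}^2\le1$.

Fix $j\in\T$. At most $\Delta+1$ indices $i\in\T$ have $|a_{ji}|>L^{-2}$, and all $i\in\T$ have $|a_{ji}|\le L^3$. So Lemma \ref{lem:riesz} applies to
\[
R_j(\chi)=\E_g\prod_{i\in\T}(1+za_{ji}\chi_i).
\]
Define
\[
f_j=\frac{\omega_j}{2t}\big(R_j(\chi)-R_j(-\chi)\big)\quad(j\in\T),\qquad f_j=h_j\quad(j\in H^c\setminus\T).
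\]
By Lemma \ref{lem:riesz} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:f1}
\E\|f\|_1\le(1+o(1))\frac{\sqrt{sd}+s}{t}+\frac{\sqrt{3sd}}{L}\le\Big(\sqrt{\frac{2-\eps/2}{2-\eps/4}}+o(1)\Big)s .
\end{equation}

Next we show that $Pf$ is close to $Ph$. For $j\in\T$ the linear term of $f_j$ is exactly $h_j$. Thus
\[
f-h=\sum_{\substack{I\subset\T\\|I|\ge3\ \mathrm{odd}}}\frac{\mu_{|I|}}t\Big(\prod_{i\in I}\chi_i\Big)v_I,\qquad(v_I)_j=\mathbf 1_{j\in\T}\,\omega_j\prod_{i\in I}a_{ji}.
\]
The monomials $\prod_{i\in I}\chi_i$ are orthogonal and have second moment $q^{|I|}$. Hence
\[
\E\|P(f-h)\|_2^2=t^{-2}\sum_I\mu_{|I|}^2q^{|I|}\|Pv_I\|_2^2 .
\]
Replace the sum over $r$-sets $I$ by $1/r!$ times the sum over all ordered $r$-tuples from $H^c$, with repetitions allowed. This only adds nonnegative terms. Since $P^2=P$, we have
\[
\rho_{jl}:=q\sum_{i\in H^c}a_{ji}a_{li}=\frac{qP_{jl}}{\omega_j\omega_l}\in[-1,1].
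\]
The sum of $q^r\|Pv_I\|_2^2$ over ordered $r$-tuples is $\sum_{j,l\in\T}P_{jl}\omega_j\omega_l\rho_{jl}^r$. Therefore
\begin{equation}\label{eq:f2}
N\,\E\|P(f-h)\|_2^2\le\frac{s}{t^2}\sum_{j,l\in\T}P_{jl}^2\sum_{r\ge3\ \mathrm{odd}}\frac{\mu_r^2\rho_{jl}^{r-1}}{r!}.
\end{equation}

If $j\ne l$ are not linked, then $|\rho_{jl}|\le L^{-2}$, and so $\rho_{jl}^{r-1}\le L^{-1}L^{-r}$ for $r\ge3$. The inner sum is then at most $M(1/L)/L$. As $\sum_{j,l}P_{jl}^2=d$, these pairs contribute $O(s^2/L)$ to (\ref{eq:f2}).

There are at most $N(\Delta+1)$ other pairs. Each has $P_{jl}^2\le L^6q^2$ and inner sum at most $M(1)$. By (\ref{eq:M}) they contribute at most
\[
s^2q(\Delta+1)L^6M(1)/t^2=O(s^2L^{25}Q^{-c_1}).
\]
So (\ref{eq:f2}) is $o(s^2)$.

By (\ref{eq:nu}),
\[
\nu(\chi)\le\|\chi-\chi_\T\|_1+\|f\|_1+\sqrt N\|P(f-h)\|_2 .
\]
The first term has mean at most $3s/L^2$. With (\ref{eq:f1}) we obtain $\E\nu(\chi)\le(1-c_2)s$ for some $c_2=c_2(\eps)>0$. Since $\nu$ is $1$-Lipschitz for the $\ell_1$ norm, the Efron--Stein inequality gives $\mathrm{Var}\,\nu(\chi)\le Nq=s$.

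Finally, given $H$, the vector $\xi_S$ is a uniform signed $s$-subset of $H^c$. It can be generated from $\chi$ by adding or deleting random signed coordinates until exactly $s$ remain. In this coupling $\E\|\chi-\xi_S\|_1\le\sqrt s$. Chebyshev's and Markov's inequalities finish the proof.
\end{proof}

Together these steps give our main theorem.

\begin{theorem}[Lower bound for every matrix]\label{thm:lower}
For every $0<\eps<1$ there is $Q_0$ with the following property. Let $1\le b\le s$, and suppose that
\[
Q=\min\{pb/s^2,\ b^2/s,\ (n-p)/s\}\ge Q_0 .
\]
If a real $m\times n$ matrix tolerates bias $b$ on a random instance with probability at least $\eps$, then
\[
m\ge p+(2-\eps)\,s\log Q .
\]
\end{theorem}
\begin{proof}
Suppose (\ref{eq:few}) holds. If $A$ tolerates bias $b$, then $H\subset\Gamma$ is controlled by Lemma \ref{lem:ctrl}, and $\nu(\xi_S)=s$. By (\ref{eq:reg}) and Lemma \ref{lem:cheap}, this has probability at most $3/L+o(1)$. That is less than $\eps$ for large $Q$.
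\end{proof}

\subsection{Unbiased feedback}

A matrix that fails rarely enough with unbiased feedback tolerates some bias. This gives a bound in the model of \cite{Sto13}, for both programs.

\begin{corollary}\label{cor:unb}
Fix $c>0$ and $0\le\theta<1$. Let $\lambda=p/s\to\infty$, with $s\ge\lambda^{1+\theta}$ and $n-p\ge cp$. If (\ref{eq:lp}) fails on a random instance with probability at most $\exp(-cs\lambda^{-\theta})$, then
\[
m\ge p+\big(2(1-\theta)-o(1)\big)\,s\log\lambda .
\]
\end{corollary}
\begin{proof}
Take $b=\lfloor s\lambda^{-\theta}/\log^2\lambda\rfloor$. The number of sets $S'$ in the definition of tolerance is
\begin{equation}\label{eq:count}
\sum_{j\le b}\binom pj\binom sj\le(ep/b)^{2b},
\end{equation}
which is $\exp(O(s\lambda^{-\theta}/\log\lambda))$. Replacing $S$ by a uniformly chosen one of these sets, and $\Gamma$ by its complement in $\Omega$, again gives a random instance. So the expected number of failing sets $S'$ tends to zero, and $A$ tolerates bias $b$ with probability $1-o(1)$. Apply Theorem \ref{thm:lower}, where now $Q\ge\lambda^{1-\theta-o(1)}$.
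\end{proof}

\section{Designed matrices}\label{sec:upper}

When $n-p$ is comparable to $p$, the bounds above match (\ref{eq:gauss}). For much larger $n$ they do not, and we now show that the gap comes from the Gaussian matrix. As in \cite{BLN}, we use clusters of nearly parallel columns in convex position. As in super-resolution \cite{CF}, the dual certificate has a quadratic peak at each missed location.

Fix a small $\eps>0$. In this section $L=\log(p/s)$ is large in terms of $\eps$, and $o(\cdot)$ refers to $L\to\infty$. The letter $C$ denotes absolute constants, and $C_\eps$ constants that depend on $\eps$. Set
\[
D=\lceil\eps^2L\rceil,\qquad B=\lceil2pL\rceil .
\]
By a volume argument, the unit ball of $\R^D$ contains $2^D$ points at mutual distance at least $1/2$. Take a forest with $B$ roots at level $0$, in which each internal node has $2^D$ children labelled by these points. Choose a common depth $\ell^*$ that gives at least $n$ leaves. Assign the indices $1,\dots,n$ to distinct leaves uniformly at random. A \emph{cell} is the set of leaves below a node.

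If the path to leaf $j$ carries the labels $x_1(j),\dots,x_{\ell^*}(j)$, put
\[
u_\ell(j)=\sum_{r>\ell}\eps^{r-\ell}x_r(j),\qquad\psi(u)=(1,u,\|u\|^2)\in\R^{D+2}.
\]
Unmarked norms are Euclidean. We have $\|u_\ell\|\le2\eps$ and $\|\psi(u_\ell)\|\le1+\eps$. For $r>\ell$, the function $u_\ell-\eps^{r-\ell}u_r$ is constant on each cell of level $r$. If $i,j$ share a cell of level $\ell$ but not one of level $r$, their first differing label gives
\begin{equation}\label{eq:sep}
\|u_\ell(j)-u_\ell(i)\|\ge\eps^{r-\ell}/4 .
\end{equation}

The vector $\phi_j$ has one block of $D+2$ coordinates for each cell. The block of a level $\ell$ cell equals $\eps^{4\ell}\psi(u_\ell(j))$ if the cell contains $j$, and is zero otherwise. The leaf blocks make the $\phi_j$ linearly independent. Our matrix is
\[
A=G\Phi,\qquad\Phi=(\phi_1,\dots,\phi_n),
\]
where $G$ has $m$ rows of i.i.d.\ standard normal entries.

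\subsection{Performance analysis of (\ref{eq:lp})}

We use Gordon's theorem \cite{Gor} in the following form. Let $X$ be a closed set of unit vectors, let $g$ be standard normal, and suppose $\E\sup_{u\in X}\langle g,u\rangle\le\sqrt{d-1}-a$ with $a\ge0$. Then the kernel of a Gaussian matrix with $d$ rows meets $X$ with probability at most $e^{-a^2/2}$. The next lemma combines its usual application \cite{Sto09,CRPW} with the projection of \cite{BSV}.

\begin{lemma}\label{lem:gordon}
Fix an instance and a matrix $\Phi$ with linearly independent columns. Let $E=\mathrm{span}\{\phi_i:i\in\Gamma\}$ and let $g$ be standard normal in $E^\perp$. Let $\mathcal C$ be the set of $c\in E^\perp$ such that, for some $T\ge0$,
\[
\langle c,\phi_i\rangle=T\xi_i\quad(i\in S),\qquad|\langle c,\phi_j\rangle|\le T\quad(1\le j\le n).
\]
If $a\ge0$ and $\sqrt{m-p-1}\ge\E\,\mathrm{dist}(g,\mathcal C)+a$, then (\ref{eq:nsp}) fails for $G\Phi$ with probability at most $e^{-a^2/2}$.
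\end{lemma}
\begin{proof}
Failure gives $w\ne0$ with $G\Phi w=0$ and $\sum_S\xi_iw_i+\|w_{\Omega^c}\|_1\le0$. Let $u$ be the projection of $\Phi w$ onto $E^\perp$. Then $\langle c,u\rangle\le0$ for all $c\in\mathcal C$. Almost surely $G$ is injective on $E$, so $u\ne0$.

Moreover $Gu\in GE$. Thus $u$ is in the kernel of $G|_{E^\perp}$ followed by the projection onto $(GE)^\perp$. Given $G|_E$, this map is a Gaussian matrix with $m-p$ rows. Every unit vector $u$ in the polar cone of $\mathcal C$ satisfies $\langle g,u\rangle\le\mathrm{dist}(g,\mathcal C)$, so Gordon's theorem applies.
\end{proof}

\paragraph{Collisions.} Fix an instance. For $i\in\Omega$, let $U_i$ be the largest cell that contains $i$ and no other element of $\Omega$, and let $\ell_i$ be its level. These cells are disjoint. A union bound gives
\[
\Pr(\ell_i\ge\ell)\le\frac{|\Omega|}{B\,2^{D(\ell-1)}}\le\frac{2^{-D(\ell-1)}}L\qquad(\ell\ge1).
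\]
Let $X_i=\eps^{-8\ell_i}\mathbf 1_{\ell_i\ge1}$ and $\ell_0=\lceil2/\eps^2\rceil$. Since $2^{-D\ell_0}\le s/p$,
\[
\E\Big[\sum_{i\in S}X_i+\sum_{i\in\Omega}X_i\mathbf 1_{\ell_i>\ell_0}\Big]\le C_\eps s/L .
\]
With probability $1-o(1)$ the bracket is at most $\eps s$. Fix such an assignment of leaves. Then for every $S'\subset\Omega$ with $|S'\setminus S|\le b$,
\begin{equation}\label{eq:coll}
\sum_{i\in S'}X_i\le\eps s+C_\eps b,\qquad\sum_{i\in\Omega}(1+X_i)\le C_\eps p .
\end{equation}
Fix such an $S'$ of size $s$ and let $\Gamma'=\Omega\setminus S'$. We bound the distance in Lemma \ref{lem:gordon} for this instance.

\paragraph{Truncation.} Let $\tau=(\sqrt2+3\eps)\sqrt L$ and $\tau_\ell=\tau\sqrt{\ell+1}$. Obtain $c$ from $g$ by erasing each level $\ell$ block whose norm exceeds $\tau_\ell$. Each block of $g$ has covariance at most the identity, and $D+2\le4\eps^2L$. By Gaussian concentration, a level $\ell$ block is erased with probability at most $e^{-(\ell+1)(1+\eps)L}$. Integrating the same tail bound gives
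\begin{equation}\label{eq:trunc}
\E\|g-c\|^2\le C\sum_{\ell\ge0}B\,2^{D\ell}(\ell+1)L\,e^{-(\ell+1)(1+\eps)L}=o(s).
\end{equation}
Write $\langle c,\phi_j\rangle=\sum_rF_r(j)$, where $F_r$ is the contribution of level $r$. Then $|F_r|\le(1+\eps)\eps^{4r}\tau_r$. In particular
\[
|\langle c,\phi_j\rangle|\le T:=(1+2\eps)\tau\qquad\mbox{for all }j.
\]
Call $i\in\Gamma'$ \emph{damaged} if the block of some cell containing $i$ was erased. This has probability at most $2e^{-(1+\eps)L}$. If $i\in\Gamma'$ is not damaged, then $\langle c,\phi_i\rangle=\langle g,\phi_i\rangle=0$.

\paragraph{Repair.} Let $i$ be in $S'$ or be damaged. Put $v_i=\xi_i$ in the first case and $v_i=0$ in the second. Write $\ell=\ell_i$, and $\delta_j=u_\ell(j)-u_\ell(i)$ for $j\in U_i$.

Take $r>\ell$. On the level $r$ cell containing $i$, the function $F_r$ is a quadratic polynomial in $u_\ell$. Its gradient $\nabla_r$ at $i$ has norm at most $2\eps^{3r}\tau_r$, and its quadratic coefficient is at most $\eps^{2r}\tau_r$ in absolute value. On the rest of $U_i$ we have $\|\delta_j\|\ge\eps^r/4$ by (\ref{eq:sep}). In both cases
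\[
|F_r(j)-F_r(i)-\langle\nabla_r,\delta_j\rangle|\le72\,\eps^{2r}\tau_r\|\delta_j\|^2 .
\]
Let $F=\sum_{r>\ell}F_r$ and $\nabla=\sum_{r>\ell}\nabla_r$. For small $\eps$ we get $|F(i)|\le\eps\tau$, $\|\nabla\|\le\eps\tau$ and
\begin{equation}\label{eq:taylor}
|F(j)-F(i)-\langle\nabla,\delta_j\rangle|\le\eps\tau\|\delta_j\|^2\qquad(j\in U_i).
\end{equation}

On $U_i$, the levels $r<\ell$ contribute a linear function of $\psi(u_\ell)$ whose coefficient vector has norm at most $C\tau$. We can therefore change the block of $U_i$ so that the levels $r\le\ell$ together contribute
\[
Tv_i-F(i)-\langle\nabla,\delta_j\rangle-\eps\tau v_i\|\delta_j\|^2 .
\]
The new block has norm at most $C\tau\eps^{-4\ell}$, and at most $(1+C\eps)\tau$ if $\ell=0$. By (\ref{eq:taylor}), the sum of all levels now equals $Tv_i$ at $i$ and lies in $[-T,T]$ on $U_i$. Nothing changes outside $U_i$. Performing all repairs thus gives a vector $c^*\in\mathcal C$.

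Each block of $c$ has norm at most $\tau_\ell$ and mean square norm at most $4\eps^2L$. So an index $i\in S'$ with $\ell_i=0$ contributes at most $(2+C\eps)L$ to $\E\|c-c^*\|^2$. Any other repair changes its block by a vector of squared norm at most $CL\eps^{-8\ell_i}$. Hence
\[
\E\|c-c^*\|^2\le(2+C\eps)sL+CL\sum_{i\in S'}X_i+CLe^{-(1+\eps)L}\sum_{i\in\Omega}(1+X_i).
\]
With (\ref{eq:coll}) and (\ref{eq:trunc}) this yields
\begin{equation}\label{eq:width}
\big(\E\,\mathrm{dist}(g,\mathcal C)\big)^2\le(2+C\eps)sL+C_\eps bL .
\end{equation}

\begin{theorem}[Matching construction]\label{thm:upper}
For every $\eps>0$ there is $C_\eps$ with the following property. If $s\ge1$, $p\ge C_\eps s$, $0\le b\le s$ and $n\ge p+s$, then some $m\times n$ matrix with
\[
m\le p+\big((2+\eps)s+C_\eps b\big)\log(p/s)
\]
tolerates bias $b$ on a random instance with probability at least $1-\eps$.
\end{theorem}
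\begin{proof}
By (\ref{eq:count}) and $b\log(es/b)\le s$, there are at most $e^{2bL+2s}$ sets $S'$. Apply Lemma \ref{lem:gordon} to each of them with $a^2=4bL+4s+2\eps sL$. By (\ref{eq:width}), it suffices to take
\[
m-p\ge(2+C\sqrt\eps)sL+C_\eps bL .
\]
For each fixed instance the total failure probability is at most $o(1)+e^{-\eps sL}$. Averaging over instances gives a deterministic matrix, and we rename $\eps$.
\end{proof}

We can now combine the two theorems. For partial $\ell_1$, let $m^*$ be the least number of rows of a matrix that tolerates bias $b$ with probability at least $1/2$. Assume that $n\ge2k$, $\sqrt k\le s=o(k)$, $b=o(s)$ and $\log(s/b)=o(\log(k/s))$. Then $Q=(k/s)^{1-o(1)}$ in (\ref{eq:Q}), and we obtain the following.

\medskip\noindent\underline{\bf Characterization of the best matrix:}
\begin{equation}\label{eq:best}
\boxed{m^*=k+(2+o(1))\,s\log(k/s).}
\end{equation}
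For arbitrary correct feedback ($b=s$), in the same range of $n,k,s$, the theorems give $m^*=k+\Theta(s\log(k/s))$.

\section{Discussion}\label{sec:disc}

Let us return to the linear regime of \cite{Sto13}, with $m=\alpha n$ and $k=\beta n$. Fix $0<\beta<1$, let $n\to\infty$, and then let $\eta\to1$. Both Gaussian curves satisfy
\begin{equation}\label{eq:lin}
\alpha-\beta=(2+o(1))\,\beta(1-\eta)\log\frac1{1-\eta}.
\end{equation}
Gaussian matrices achieve (\ref{eq:lin}) with failure probability $e^{-cs}$ for any fixed $c$. This follows from Lemma \ref{lem:gordon} with $\Phi=I$, $a^2=2cs$, and the bound $\E\,\mathrm{dist}^2(g,\mathcal C)\le2s\log((n-p)/s)+O(s)$ of \cite{CRPW}. By Corollary \ref{cor:unb} with $\theta=0$, no matrix with such a failure probability improves the constant $2$, however small $c$ is. By Theorem \ref{thm:lower}, the same limit holds for partial $\ell_1$ at success probability $1/2$, once an adversary may choose any fixed positive fraction of the missed locations.

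If instead $\eta$ is fixed close to $1$ and $\beta\to0$, the ratio $\alpha/\beta$ diverges along the Gaussian curves. Theorem \ref{thm:upper} keeps it bounded for both programs, with unbiased feedback and success probability $1-\eps$.

Two questions remain. The first is whether (\ref{eq:best}) holds at $b=0$. Corollary \ref{cor:unb} forces a logarithm whenever the failure probability is at most $\exp(-c(1-\eta)^{1+\theta}n)$ with $\theta<1$. It does not cover an exponent that depends arbitrarily on $\eta$, which the term ``overwhelming probability'' in \cite{Sto13} allows. Bias enters our proof only through the bound on crowded indices, so that is the step one would need to replace. The second question is the optimal constant at $b=s$, which we show to be finite and at least $2$.

\section{Conclusion}\label{sec:conc}

For accurate and slightly biased feedback, in the range stated before (\ref{eq:best}), we determined to leading order how many equations beyond $k$ partial $\ell_1$ optimization needs when the matrix can be chosen freely. Each missed location costs $(2+o(1))\log(k/s)$ equations. This cost does not depend on the ambient dimension, and in the linear regime it agrees with the Gaussian curves of \cite{Sto13}.

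\end{document}
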